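\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{ftheorem}{Featured Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Imat}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp norm bounds for matrices of inclusion probabilities\\ in rejective sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hadamard products with the matrix of first and second order inclusion probabilities of rejective, or conditional Poisson, sampling. Ruetz and Schnass bounded their operator norm by its counterpart for independent sampling, with a constant that blows up when an inclusion probability approaches $1$. We show that the optimal universal constant is $2/\sqrt3$, and that it drops to $1$ if no inclusion probability exceeds $1/2$. We also prove a sharp reverse bound. The bounds hold in every unitarily invariant norm. They rest on an exact representation of the second order inclusion probabilities by a pair of random sets.
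\end{abstract}

\section{Introduction}
This paper determines how much the norm of an averaged random submatrix can grow when independent sampling is replaced by rejective sampling. Let each index $k\in[K]=\{1,\dots,K\}$ enter a set $S$ independently with probability $p_k\in(0,1)$. Rejective sampling of size $n$, where $1\le n<K$, is the law $\P_n$ of $S$ given $|S|=n$. We write $\pi_i=\P_n(i\in S)$ and $\pi_{ij}=\P_n(i,j\in S)$ for its inclusion probabilities. The matrix $\Sigma_n$ has the entries $\pi_{ij}$, so its diagonal is the vector $\pi$. Further, $D_x$ is the diagonal matrix with diagonal $x$, $\odot$ is the Hadamard product and $\|\cdot\|$ is the operator norm. In short form, our result reads as follows.

\begin{ftheorem}
For rejective sampling with arbitrary generating probabilities and every $A\in\R^{K\times K}$,
\begin{equation}\label{featured}
\|A\odot\Sigma_n\|\le\kappa\cdot\|D_\pi[A-A\odot\Imat]D_\pi\|+\|A\odot D_\pi\|
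\end{equation}
holds with $\kappa=2/\sqrt3$. If $\|\pi\|_\infty\le1/2$, it holds with $\kappa=1$. Neither constant can be lowered, and the first is optimal for each fixed pair $3\le n<K$.
\end{ftheorem}

Inequality \eqref{featured} was proved by Ruetz and Schnass \cite[Theorem~2(a)]{RS} with
\begin{equation}\label{old}
\kappa=\frac{1+\|\pi\|_\infty}{(1-\|\pi\|_\infty)^2}.
\end{equation}
This exceeds the new constant for every $p$. It equals $6$ at $\|\pi\|_\infty=1/2$ and $190$ at $\|\pi\|_\infty=9/10$, whereas $2/\sqrt3<1.155$.

We first explain where such bounds are used and why the number $2/\sqrt3$ appears. Section~\ref{sec:results} gives the full statements, compares them with earlier work and applies them to dictionary learning. The proofs are in Section~\ref{sec:proofs}, except for one determinant identity, which is derived in Appendix~\ref{app}.

\subsection{Motivation and sampling model}
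For $I\subseteq[K]$ let $\one_I$ be its indicator vector and $D_I=D_{\one_I}$. A signal that uses $n$ of the $K$ columns of a dictionary $\Phi$ has the form $y=\Phi D_Sx$. Drawing $S$ from $\P_n$ allows some columns to be more popular than others while the sparsity stays fixed \cite{RSsub,RSconv}. Averages over such signals lead to the matrices
\[
\E_n[D_SAD_S]=A\odot\Sigma_n .
\]
The diagonal of $A$ contributes $A\odot D_\pi$, so the difficulty lies with matrices $H$ whose diagonal is zero. If the indices were chosen independently with probabilities $\pi_k$, the average of $D_SHD_S$ would be $D_\pi HD_\pi$. The constant $\kappa$ thus measures the cost of fixing the size of the support. With \eqref{old}, a single column that occurs in nearly all signals makes this cost appear very large.

To describe the model algebraically, put $w_k=p_k/(1-p_k)$ and let $e_\ell$ be the elementary symmetric polynomial of degree $\ell$. As usual $e_0=1$, and $e_\ell=0$ if $\ell$ is negative or exceeds the number of variables. Then
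\begin{equation}\label{model}
\P_n(S=I)=\frac{1}{e_n(w)}\prod_{i\in I}w_i\qquad\text{for }|I|=n.
\end{equation}
Rescaling $w$ does not change $\P_n$, so the customary normalisation $\|p\|_1=n$ plays no role.

Suppose now that $n-1$ of the weights tend to infinity. In the limit these heavy indices are always selected, together with exactly one light index. The ratio $\pi_{ij}/(\pi_i\pi_j)$ is then $0$ for two distinct light indices and $1$ for all other distinct pairs. This is the pattern $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, whose norm as a Hadamard multiplier is known to be $2/\sqrt3$ \cite{ACN}. We will show that no choice of weights is worse.

\section{Main results}\label{sec:results}
Throughout we use the two parameters
\[
d=\sum_{i=1}^K\pi_i(1-\pi_i)\qquad\text{and}\qquad\tau=\frac1{\max\{1,d-1\}}\le1,
\]
which depend only on the first order inclusion probabilities. Our first result describes all second order inclusion probabilities at once.

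\begin{theorem}[Representation by random sets]\label{thm:rep}
For every rejective sampling model there is a pair $(U,V)$ of random subsets of $[K]$, in general dependent, such that
\[
\pi_{ij}=\pi_i\pi_j\,\bigl(1-\tau\cdot\P(i\in U,\ j\in V)\bigr)\qquad\text{for all }i\ne j.
\]
\end{theorem}

The ratios $\pi_{ij}/(\pi_i\pi_j)$ have long been studied entry by entry. H\'ajek \cite{Hajek} showed that their distance from $1$ is asymptotically $(1-\pi_i)(1-\pi_j)/d$ as $d\to\infty$. Boistard, Lopuha\"a and Ruiz-Gazen \cite{BLR} refined the remainder and treated higher orders. Such estimates do not yield \eqref{featured}, since a Hadamard multiplier with bounded entries can have norm of order $\sqrt K$.

In the semi-definite order, the bound $\Sigma_n\preceq\pi\pi^\top+2D_\pi$ of \cite[Theorem~2(b)]{RS} can be replaced by
\begin{equation}\label{known}
\pi\pi^\top+D_v-\frac{vv^\top}{d}\ \preceq\ \Sigma_n\ \preceq\ \Bigl(1-\frac1n\Bigr)\pi\pi^\top+D_\pi,
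\qquad v_i=\pi_i(1-\pi_i).
\end{equation}
The lower bound is a recent theorem of Cesari and Colomboni \cite{CC}. The upper bound says that the Hessian of $e_n^{1/n}$ at $w$ is negative semi-definite, which is the concavity theorem of Marcus and Lopes \cite{ML}.

Both sides of \eqref{known} have consequences for our problem. After multiplication by $D_\pi^{-1}$ from the left and the right, the two gaps are positive semi-definite matrices $Q$ with diagonal entries at most $1/d$ and $1-1/n$, respectively. Schur's inequality $\|Q\odot X\|\le\max_iQ_{ii}\cdot\|X\|$ then gives, for $H$ with zero diagonal,
\begin{equation}\label{easy}
\|H\odot\Sigma_n-D_\pi HD_\pi\|\le\frac2d\,\|D_\pi HD_\pi\|,
\qquad
\|H\odot\Sigma_n\|\le2\Bigl(1-\frac1n\Bigr)\|D_\pi HD_\pi\|.
\end{equation}
The next theorem improves on \eqref{old} and, for $n\ge3$, also on \eqref{easy}.

\begin{theorem}[Norm bounds]\label{thm:norm}
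For every rejective sampling model and every $K\times K$ matrix $H$ with zero diagonal,
\begin{align}
\|H\odot\Sigma_n\|&\le\frac{2}{\sqrt{4-\tau}}\,\|D_\pi HD_\pi\|\le\frac2{\sqrt3}\,\|D_\pi HD_\pi\|,\tag{a}\\
\|H\odot\Sigma_n\|&\le\|D_\pi HD_\pi\|\qquad\text{if }\|\pi\|_\infty\le1/2,\tag{b}\\
\|H\odot\Sigma_n\|&\ge\Bigl(1-\frac1d\Bigr)\|D_\pi HD_\pi\|,\tag{c}\\
\|H\odot\Sigma_n-D_\pi HD_\pi\|&\le\tau\,\|D_\pi HD_\pi\|.\tag{d}
\end{align}
The same bounds hold for every norm on $\mathbb C^{K\times K}$ that is invariant under left and right multiplication by diagonal unitary matrices. This includes all unitarily invariant norms and all $\ell_p\to\ell_q$ operator norms.
\end{theorem}

With $H=A-A\odot\Imat$ and the triangle inequality, (a) and (b) give \eqref{featured}. We next show how little room is left in these bounds.

\begin{proposition}[Optimality]\label{prop:sharp}
For the operator norm the following holds.
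\begin{enumerate}
\item[(i)] For each pair $3\le n<K$, the supremum of $\|H\odot\Sigma_n\|/\|D_\pi HD_\pi\|$ over all $p$ and all real $H\neq0$ with zero diagonal is $2/\sqrt3$.
\item[(ii)] For each integer $\nu\ge1$ there are models with $d\to\nu$ along which any valid constants in (a), (c) and (d) are, in the limit, at least $2/\sqrt{4-1/\nu}$, at most $1-1/\nu$ and at least $1/\nu$, respectively.
\item[(iii)] The constant $1$ in (b) cannot be lowered, and the threshold $1/2$ cannot be replaced by $9/10$.
\end{enumerate}
\end{proposition}

In particular, the constant in (a) is $1+1/(8d)+O(d^{-2})$, and the coefficient $1/8$ is optimal. We do not know whether $\tau$ can always be replaced by $\min\{1,1/d\}$, nor what the largest threshold in (b) is.

Negative dependence alone does not imply Theorem~\ref{thm:norm}. Indeed, split $K=2n$ indices into $n\geq2$ pairs and pick one index from each pair, uniformly and independently. This design is strongly Rayleigh in the sense of \cite{BBL} and has $\pi_i=1/2$. Yet $H=(\one\one^\top-\frac n2\Imat_n)\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ gives equality in the second bound of \eqref{easy}.

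\begin{example}[Dictionary learning]
In \cite[Example~1]{RS} a guess $\Psi$ for the dictionary $\Phi$ is updated to $\hat\Psi=\Phi[D_\pi+(Z^\top\Psi)\odot\Sigma_n]$, where $Z=\Phi-\Psi$. Split $Z^\top\Psi=D_\varepsilon+H$ into its diagonal and off-diagonal parts, assume that $\Imat+D_\varepsilon$ is invertible, and put $\Lambda=D_\pi^{1/2}$. Then
\[
\hat\Psi(\Imat+D_\varepsilon)^{-1}\Lambda^{-1}-\Phi\Lambda
=\Phi\Lambda\,\bigl[(\Lambda^{-1}H\Lambda^{-1})\odot\Sigma_n\bigr](\Imat+D_\varepsilon)^{-1}.
\]
By Theorem~\ref{thm:norm}, this error has norm at most
\[
\frac2{\sqrt3}\,\|\Phi\Lambda\|\cdot\|\Lambda H\Lambda\|\cdot\|(\Imat+D_\varepsilon)^{-1}\|,
\]
however popular individual columns are. If no column is used with probability above $1/2$, the factor $2/\sqrt3$ can be dropped.
\end{example}

The remaining matrix bounds of \cite{RS}, Theorem~2(c) and Corollary~3, also contain factors $(1-\pi_\ell)^{-1}$. As a complement we record versions without them. These need only \eqref{known}, and they are of interest when some $\pi_\ell$ is large.

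\begin{proposition}[Conditional and third order bounds]\label{prop:cond}
For $L\subseteq[K]$ with $|L|<n$ and $s=\sum_{\ell\in L}(1-\pi_\ell)$,
\[
\E_n\bigl[\one_{S\setminus L}\one_{S\setminus L}^\top\bigm|L\subseteq S\bigr]\preceq(1+s)\,D_{L^c}(\pi\pi^\top+D_\pi)D_{L^c}.
\]
Consequently, every real $H$ with zero diagonal satisfies
\[
\E_n[D_SHD_SH^\top D_S]\preceq2\,D_\pi HD_\pi H^\top D_\pi+2\,D_\pi\odot(HD_\pi H^\top).
\]
\end{proposition}

\section{Proofs of the main results}\label{sec:proofs}
For $n=1$ we have $\pi_{ij}=0$ for $i\neq j$, $d<1$ and $\tau=1$. Then Theorem~\ref{thm:rep} holds with $U=V=[K]$ and Theorem~\ref{thm:norm} is trivial. In the proofs of these theorems we therefore assume $2\le n<K$, and we put $m=n-1$.

The plan is as follows. Once the indices are sorted by weight, the ratios $\pi_{ij}/(\pi_i\pi_j)$ increase along each row. We show that the increments of all rows are dominated by those of a single sequence with total increase at most $1$. Summation by parts then produces the random sets.

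We sort the weights and add two auxiliary indices $-1$ and $0$ of weight zero,
\[
0=w_{-1}=w_0<w_1\le\dots\le w_K .
\]
For a non-negative vector $v$ put
\[
N_\ell(v)=e_\ell(v)^2-e_{\ell-1}(v)e_{\ell+1}(v),
\]
which is non-negative by Newton's inequalities. If no argument is shown, $e_\ell$ and $N_\ell$ are evaluated at $w$. A superscript such as $(ij)$ means that the listed entries of $w$ are deleted first. For distinct $i,j,k\in\{-1,0,\dots,K\}$ define
\[
R_{ij}=\frac{e_{m+1}\,e_{m-1}^{(ij)}}{e_m^{(i)}e_m^{(j)}}>0,\qquad
\psi_{ijk}=\frac{e_{m+1}\,N_{m-1}^{(ijk)}}{e_m^{(i)}e_m^{(j)}e_m^{(k)}}\ge0,\qquad
t_j=R_{0j},\qquad r=t_{-1}.
\]
Both $R$ and $\psi$ are symmetric in their indices. From \eqref{model} we get, for distinct $i,j\in[K]$,
\begin{equation}\label{dictionary}
\pi_i=\frac{w_ie_m^{(i)}}{e_{m+1}},\qquad
R_{ij}=\frac{\pi_{ij}}{\pi_i\pi_j},\qquad
\pi_jt_j=\frac{w_je_{m-1}^{(j)}}{e_m}=1-\frac{e_m^{(j)}}{e_m}=\P_{n-1}(j\in S).
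\end{equation}

We need two further facts about $N_\ell$. The first is the cubic inequality of Hillion and Johnson \cite[Theorem~A.2]{HJ}: the mass function $g$ of a sum of independent Bernoulli variables satisfies
\[
g_{\ell+1}(g_{\ell-1}^2-g_{\ell-2}g_\ell)\le g_{\ell-1}(g_\ell^2-g_{\ell-1}g_{\ell+1}).
\]
For success probabilities $v_k/(1+v_k)$, the sequence $g_\ell$ is proportional to $e_\ell(v)$. Hence
\begin{equation}\label{HJ}
e_{\ell+1}(v)\,N_{\ell-1}(v)\le e_{\ell-1}(v)\,N_\ell(v).
\end{equation}
The second fact is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:det}
If $v$ is non-negative, $\ell\ge0$, $0\le a\le a'$ and $0\le b\le b'$, then
\[
N_\ell(v,a,b)\,N_\ell(v,a',b')\le N_\ell(v,a,b')\,N_\ell(v,a',b).
\]
\end{lemma}

We now collect the monotonicity properties of $R$ and $\psi$.

\begin{lemma}\label{lem:mono}
In each of the following statements the indices are distinct elements of $\{-1,0,\dots,K\}$.
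\begin{enumerate}
\item[(a)] $1-R_{ij}=N_m^{(ij)}/(e_m^{(i)}e_m^{(j)})\ge0$.
\item[(b)] $R_{ik}-R_{ij}=(w_k-w_j)\,\psi_{ijk}$. In particular $r\le t_1\le\dots\le t_K$, and $t_j\le R_{ij}$ for $i,j\in[K]$.
\item[(c)] For $i,j\ge0$ put $G_{ij}=R_{ij}/(w_i+w_j)$. Then $G_{ik}\le G_{ij}$ whenever $j<k$.
\item[(d)] $R_{ik}/R_{ij}\le t_k/t_j$ for $i,j,k\in[K]$ with $j<k$.
\item[(e)] $\psi_{ijk}\,\psi_{i'kl}\le\psi_{i'jk}\,\psi_{ikl}$ whenever $i<i'$ and $j<l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use the recursion $e_\ell(v,x)=e_\ell(v)+x\,e_{\ell-1}(v)$.

\textbf{(a)} With $E_\ell=e_\ell^{(ij)}$, the difference $e_m^{(i)}e_m^{(j)}-e_{m+1}e_{m-1}^{(ij)}$ equals
\[
(E_m+w_jE_{m-1})(E_m+w_iE_{m-1})-\bigl(E_{m+1}+(w_i+w_j)E_m+w_iw_jE_{m-1}\bigr)E_{m-1}=N_m^{(ij)}.
\]

\textbf{(b)} From now on let $E_\ell=e_\ell^{(ijk)}$. Inserting $e_\ell^{(ik)}=E_\ell+w_jE_{\ell-1}$ and $e_\ell^{(ij)}=E_\ell+w_kE_{\ell-1}$ gives, for every $\ell$,
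\begin{equation}\label{cross}
e_{\ell-1}^{(ik)}e_\ell^{(ij)}-e_{\ell-1}^{(ij)}e_\ell^{(ik)}=(w_k-w_j)N_{\ell-1}^{(ijk)}.
\end{equation}
By definition,
\[
R_{ik}-R_{ij}=\frac{e_{m+1}}{e_m^{(i)}e_m^{(j)}e_m^{(k)}}\Bigl(e_{m-1}^{(ik)}e_m^{(j)}-e_{m-1}^{(ij)}e_m^{(k)}\Bigr).
\]
If we expand $e_m^{(j)}$ and $e_m^{(k)}$ in the bracket with respect to $w_i$, the terms containing $w_i$ cancel. What remains is \eqref{cross} with $\ell=m$.

\textbf{(c)} We have $N_{m-1}^{(ijk)}\le E_{m-1}^2$, $E_{m-1}\le e_{m-1}^{(ij)}$ and $(w_i+w_j)E_{m-1}\le e_m^{(k)}$. Together these give $\psi_{ijk}\le G_{ij}$. By (b),
\[
R_{ik}\le(w_i+w_j)G_{ij}+(w_k-w_j)G_{ij}=(w_i+w_k)G_{ij}.
\]

\textbf{(d)} The difference $t_kR_{ij}-t_jR_{ik}$ is a positive multiple of
\[
e_{m-1}^{(k)}e_{m-1}^{(ij)}-e_{m-1}^{(j)}e_{m-1}^{(ik)}
=w_i\Bigl(e_{m-2}^{(ik)}e_{m-1}^{(ij)}-e_{m-2}^{(ij)}e_{m-1}^{(ik)}\Bigr),
\]
which is non-negative by \eqref{cross} with $\ell=m-1$.

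\textbf{(e)} Both products have the same denominator. Let $v$ be $w$ with all five indices deleted, and let $(a,a',b,b')=(w_i,w_{i'},w_j,w_l)$. Lemma~\ref{lem:det} with $\ell=m-1$ then reads
$N_{m-1}^{(i'kl)}N_{m-1}^{(ijk)}\le N_{m-1}^{(i'jk)}N_{m-1}^{(ikl)}$.
\end{proof}

The next lemma is the core of the argument. It bounds the increase that can be collected by moving through $R$ from left to right while changing rows at will.

A \emph{step} $(i;j,k)$ consists of a row $i\in[K]$ and columns $j<k$ in $[K]\setminus\{i\}$. Its value is $R_{ik}-R_{ij}\ge0$. A \emph{chain ending in $k$} is a sequence of steps $(i_u;j_{u-1},j_u)$, $u=1,\dots,s$, with $j_s=k$. Its value is the sum of the values of its steps. We also allow the empty chain, which has value $0$. Let $F_k$ be the largest value of a chain ending in $k$.

\begin{lemma}[Chain bound]\label{lem:chain}
We have $0=F_1\le\dots\le F_K$, and $R_{ik}-R_{ij}\le F_k-F_j$ for every step $(i;j,k)$. Moreover,
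\[
F_k\le t_k\qquad\text{for all }k\in[K].
\]
\end{lemma}

\begin{proof}
Appending $(i;j,k)$ to an optimal chain ending in $j$ gives $F_k\ge F_j+R_{ik}-R_{ij}$. Since $K\ge3$, a step exists for all $j<k$, so $F$ is non-decreasing.

For the last claim, fix the final column and take an optimal chain with as few steps as possible. We may assume that it is not empty.

\emph{The rows of this chain are non-increasing.} By Lemma~\ref{lem:mono}(b), for any columns $\alpha<\beta<\gamma$ and any other index $h$,
\begin{equation}\label{between}
(w_\gamma-w_\alpha)\psi_{h\alpha\gamma}=(w_\beta-w_\alpha)\psi_{h\alpha\beta}+(w_\gamma-w_\beta)\psi_{h\beta\gamma}.
\end{equation}
Thus $\psi_{h\alpha\gamma}$ lies between $\psi_{h\alpha\beta}$ and $\psi_{h\beta\gamma}$. This is also true if $w_\alpha=w_\gamma$, because then all three coincide.

Suppose that $(i;j,k)$ and $(i';k,l)$ are consecutive steps with $i<i'$. Their joint value is
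\[
(w_k-w_j)\psi_{ijk}+(w_l-w_k)\psi_{i'kl}.
\]
We find a single step $(h;j,l)$ whose value $(w_l-w_j)\psi_{hjl}$ is at least as large, which contradicts the choice of the chain.
\begin{itemize}
\item Let $i\ne l$ and $i'\ne j$. Then all five indices are distinct. By Lemma~\ref{lem:mono}(e), we have $\psi_{ijk}\le\psi_{i'jk}$ or $\psi_{i'kl}\le\psi_{ikl}$. By \eqref{between} we can take $h=i'$ in the first case and $h=i$ in the second.
\item Let $i=l$, so that $j<k<l<i'$ and $\psi_{ijk}=\psi_{jkl}$. If $\psi_{i'kl}\le\psi_{jkl}$, take $h=k$. Otherwise \eqref{between}, for the row $k$ and the columns $j<l<i'$, gives $\psi_{i'jk}\ge\psi_{jkl}$, and we take $h=i'$.
\item Let $i'=j$, so that $i<j<k<l$ and $\psi_{i'kl}=\psi_{jkl}$. If $\psi_{ijk}\le\psi_{jkl}$, take $h=k$. Otherwise \eqref{between}, for the row $k$ and the columns $i<j<l$, gives $\psi_{ikl}\ge\psi_{jkl}$, and we take $h=i$.
\end{itemize}

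\emph{The value is bounded by a telescoping sum.} We now know that $i_1\ge\dots\ge i_s$, and we put $i_{s+1}=0$. By Lemma~\ref{lem:mono}(c), every step satisfies
\[
R_{ik}-R_{ij}=w_i(G_{ik}-G_{ij})+w_kG_{ik}-w_jG_{ij}\le w_kG_{ik}-w_jG_{ij}.
\]
Both $i_u$ and $i_{u+1}$ differ from $j_u$, so the same lemma and the symmetry of $G$ give $G_{i_uj_u}\le G_{i_{u+1}j_u}$. The value of the chain is therefore at most
\[
\sum_{u=1}^s\bigl(w_{j_u}G_{i_{u+1}j_u}-w_{j_{u-1}}G_{i_uj_{u-1}}\bigr)\le w_{j_s}G_{0j_s}=t_{j_s}.\qedhere
\]
\end{proof}

The chain bound will give the constant $2/\sqrt3$. For the refinements we also have to estimate $r$ from below.

\begin{lemma}\label{lem:r}
We have $r\ge1-1/d$. If $\|\pi\|_\infty\le1/2$, then also $r\ge5-4/R_{ij}$ for all distinct $i,j\in[K]$.
\end{lemma}

\begin{proof}
Let $i\in[K]$ and $j\in[K]\cup\{-1\}$ be distinct, and put $\pi_{-1}=0$. The probability that neither index is selected is
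\[
\bar\pi_{ij}=e_{m+1}^{(ij)}/e_{m+1}=1-\pi_i-\pi_j+\pi_i\pi_jR_{ij}.
\]
Lemma~\ref{lem:mono}(b) gives $R_{ij}-t_j=w_i\psi_{0ij}$. Using \eqref{HJ}, and then \eqref{dictionary} and Lemma~\ref{lem:mono}(a), we get
\begin{equation}\label{key}
\bar\pi_{ij}(R_{ij}-t_j)=\frac{w_i\,e_{m+1}^{(ij)}N_{m-1}^{(ij)}}{e_m\,e_m^{(i)}e_m^{(j)}}
\le\frac{w_i\,e_{m-1}^{(ij)}N_m^{(ij)}}{e_m\,e_m^{(i)}e_m^{(j)}}
=\pi_iR_{ij}(1-\pi_jt_j)(1-R_{ij}).
\end{equation}
For $j=-1$ this gives $(1-\pi_i)(t_i-r)\le\pi_it_i(1-t_i)\le\pi_i(1-t_i)$. Adding $(1-\pi_i)(1-t_i)$ yields
\begin{equation}\label{rt}
(1-\pi_i)(1-r)\le1-t_i .
\end{equation}
Multiply by $\pi_i$ and sum over $i\in[K]$. By \eqref{dictionary} the right-hand side sums to $n-(n-1)=1$, so $d(1-r)\le1$.

Now let $\|\pi\|_\infty\le1/2$ and $i,j\in[K]$. Then $\bar\pi_{ij}>0$ and
\[
(2-t_j)\bar\pi_{ij}-\pi_iR_{ij}(1-\pi_jt_j)=(2-t_j)(1-\pi_i-\pi_j)-\pi_iR_{ij}(1-2\pi_j)\ge0,
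\]
since on the right the first product is at least $1/2-\pi_j$ and the second is at most $1/2-\pi_j$. So \eqref{key} implies $R_{ij}-t_j\le(2-t_j)(1-R_{ij})$, that is, $t_j\ge3-2/R_{ij}$. Finally, \eqref{rt} gives $r\ge2t_j-1\ge5-4/R_{ij}$.
\end{proof}

The last ingredient is summation by parts, written in probabilistic form.

\begin{lemma}\label{lem:sets}
Let real numbers $M_{ij}$ be given for distinct $i,j\in[K]$, and put $M_{i,K+1}=0$. Suppose that $\gamma\ge\mu_1\ge\dots\ge\mu_K\ge\mu_{K+1}=0$ and
\[
0\le M_{ij}-M_{ik}\le\mu_j-\mu_k\qquad\text{for all }i\in[K]\text{ and }j<k\text{ in }[K+1]\setminus\{i\}.
\]
Then there are random sets $U,V\subseteq[K]$ with $M_{ij}=\gamma\cdot\P(i\in U,\ j\in V)$ for all distinct $i,j\in[K]$.
\end{lemma}

\begin{proof}
The case $\gamma=0$ is trivial, so let $\gamma>0$. Fill in the diagonal by $M_{11}=M_{12}$ and
\[
M_{ii}=\min\{M_{i,i-1},\ M_{i,i+1}+\mu_i-\mu_{i+1}\}\qquad\text{for }i\ge2.
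\]
The hypothesis for $(j,k)=(i-1,i+1)$ shows that $M_{ii}-M_{i,i+1}\in[0,\mu_i-\mu_{i+1}]$ and $M_{i,i-1}-M_{ii}\in[0,\mu_{i-1}-\mu_i]$. Hence there are numbers $a_{ik}\in[0,1]$ with
\[
M_{ik}-M_{i,k+1}=a_{ik}(\mu_k-\mu_{k+1})\qquad\text{for all }i,k\in[K].
\]
Let $V=[k]$ with probability $(\mu_k-\mu_{k+1})/\gamma$, and let $U=V=\emptyset$ with the remaining probability. Given $V=[k]$, put each $i$ into $U$ independently with probability $a_{ik}$. Then
\[
\gamma\cdot\P(i\in U,\ j\in V)=\sum_{k=j}^K(M_{ik}-M_{i,k+1})=M_{ij}.\qedhere
\]
\end{proof}

We can now prove the two theorems. Write $R_{\max}\le1$ for the largest $R_{ij}$ with distinct $i,j\in[K]$.

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
We show slightly more. For any $\rho$ and $\sigma$ with
\begin{equation}\label{admissible}
\rho\ge R_{\max}\qquad\text{and}\qquad\sigma\ge\min\{1,\log(\rho/r)\},
\end{equation}
there are random sets $U,V$ such that
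\begin{equation}\label{rep}
R_{ij}=\rho\,\bigl(1-\sigma\cdot\P(i\in U,\ j\in V)\bigr)\qquad\text{for all distinct }i,j\in[K].
\end{equation}
To this end we apply Lemma~\ref{lem:sets} with $M_{ij}=\rho-R_{ij}$ and $\gamma=\rho\sigma$. By Lemma~\ref{lem:mono}(b), $M_{ij}$ is non-increasing in $j$, and $0\le M_{ij}\le\rho-t_j$.

If $\sigma\ge1$, take $\mu_j=\rho-F_j$. Lemma~\ref{lem:chain} gives $M_{ij}-M_{ik}\le\mu_j-\mu_k$ for $j<k\le K$, as well as $\rho-t_j\le\mu_j$ and $\mu_1=\rho\le\gamma$.

If $\sigma\ge\log(\rho/r)$, take $\mu_j=\rho\log(\rho/t_j)$. Again $\rho-t_j\le\mu_j$, and $\mu_1\le\gamma$ because $t_1\ge r$. For $j<k\le K$, Lemma~\ref{lem:mono}(d) gives
\[
M_{ij}-M_{ik}=R_{ik}-R_{ij}\le R_{ik}\log\frac{R_{ik}}{R_{ij}}\le\rho\log\frac{t_k}{t_j}=\mu_j-\mu_k.
\]
This proves \eqref{rep} in both cases.

It remains to check that $(\rho,\sigma)=(1,\tau)$ satisfies \eqref{admissible}. For $d\le2$ we have $\tau=1$. For $d>2$, Lemma~\ref{lem:r} gives $\log(1/r)\le1/r-1\le1/(d-1)=\tau$.
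\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $\|\cdot\|$ be any norm as in the statement and put $X=D_\pi HD_\pi$. Every $D_I$ is the average of the diagonal unitary matrices $\Imat$ and $2D_I-\Imat$. Hence
\begin{equation}\label{contract}
\|D_UYD_V\|\le\|Y\|\qquad\text{for all matrices }Y\text{ and sets }U,V.
\end{equation}
As $X$ has zero diagonal, \eqref{rep} means that
\begin{equation}\label{average}
H\odot\Sigma_n=\rho\cdot\E[X-\sigma D_UXD_V].
\end{equation}

\textbf{(a)} For $\sigma\in[0,1]$ choose $\theta\in[0,\pi/6]$ with $4\sin^2\theta=\sigma$. Then $\cos3\theta=(1-\sigma)\cos\theta$, and so
\[
1-\sigma ab=\frac{\cos((2a+2b-1)\theta)}{\cos\theta}\qquad\text{for }a,b\in\{0,1\}.
\]
In terms of the diagonal unitary matrices $Z_1=\exp(\mathrm i\theta(2D_U-\Imat))$ and $Z_2=\exp(2\mathrm i\theta D_V)$, this says
\[
X-\sigma D_UXD_V=\frac{Z_1XZ_2+\overline{Z_1}\,X\,\overline{Z_2}}{2\cos\theta}.
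\]
Since $2\cos\theta=\sqrt{4-\sigma}$, we obtain from \eqref{average} that
\begin{equation}\label{master}
\|H\odot\Sigma_n\|\le\frac{2\rho}{\sqrt{4-\sigma}}\,\|X\|
\end{equation}
whenever \eqref{admissible} holds and $\sigma\le1$. The choice $(\rho,\sigma)=(1,\tau)$ proves (a).

\textbf{(b)} Take $\rho=\max\{R_{\max},\sqrt3/2\}$ and $\sigma=4(1-\rho^2)\in[0,1]$. The constant in \eqref{master} is then $1$, so we only have to verify \eqref{admissible}. If $\rho=\sqrt3/2$, then $\sigma=1$ and we are done. Otherwise $\rho=R_{\max}$, and Lemma~\ref{lem:r} gives $r\ge5-4/\rho$. Now
\[
5-4/\rho\ge\rho\exp(4\rho^2-4)\qquad\text{for }\sqrt3/2\le\rho\le1.
\]
Indeed, the left side is concave and the right side is convex. They agree at $\rho=1$, and at $\rho=\sqrt3/2$ the left side exceeds $0.38$ while the right side is below $0.32$. Thus $\log(\rho/r)\le\sigma$.

\textbf{(c)} We apply Lemma~\ref{lem:sets} with $M_{ij}=1/R_{ij}$, $\mu_j=1/t_j$ and $\gamma=1/r$. By Lemma~\ref{lem:mono}(b) and (d), we have $0\le M_{ij}\le\mu_j\le\gamma$ and, for $j<k\le K$,
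\[
0\le M_{ij}-M_{ik}=\frac1{R_{ij}}\Bigl(1-\frac{R_{ij}}{R_{ik}}\Bigr)\le\frac1{t_j}\Bigl(1-\frac{t_j}{t_k}\Bigr)=\mu_j-\mu_k.
\]
The resulting random sets $U',V'$ satisfy $rX=\E[D_{U'}(H\odot\Sigma_n)D_{V'}]$. By \eqref{contract} we get $r\|X\|\le\|H\odot\Sigma_n\|$, and $r\ge1-1/d$ by Lemma~\ref{lem:r}.

\textbf{(d)} This follows from \eqref{contract} and \eqref{average} with $(\rho,\sigma)=(1,\tau)$.
\end{proof}

We turn to the examples that show optimality.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $h\ge2$ heavy indices of weight $W$ and $g\ge2$ light indices of weight $1$. Let $n=h+\nu$ with $1\le\nu<g$. Pick distinct heavy indices $i,i'$ and distinct light indices $j,j'$. For $c,s\geq0$ with $c^2+s^2=1$, let $X$ have the block $\left(\begin{smallmatrix}c&s\\s&-c\end{smallmatrix}\right)$ in the rows $i,j$ and the columns $i',j'$, and zeros elsewhere. Then $\|X\|=1$, the matrix $H=D_\pi^{-1}XD_\pi^{-1}$ has zero diagonal, and $\|H\odot\Sigma_n\|=\|Y\|$ for
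\[
Y=\begin{pmatrix}cR_{ii'}&sR_{ij'}\\sR_{ji'}&-cR_{jj'}\end{pmatrix}.
\]
As $W\to\infty$, the sample converges in law to the set of all heavy indices together with a uniform $\nu$-subset of the light ones. So $R_{ii'}$, $R_{ij'}$ and $R_{ji'}$ tend to $1$, while
\[
1-R_{jj'}\to\sigma:=\frac{g-\nu}{\nu(g-1)}\qquad\text{and}\qquad d\to\nu\Bigl(1-\frac\nu g\Bigr).
\]
For $c=(4-\sigma)^{-1/2}$, the limit of $Y$ has the eigenvalue
\[
\frac{\sigma c}2+\sqrt{(1-\sigma/2)^2c^2+s^2}=\frac{\sigma}{2\sqrt{4-\sigma}}+\frac{\sqrt{4-\sigma}}2=\frac2{\sqrt{4-\sigma}}.
\]

\textbf{(i)} Choose $\nu=1$, $h=n-1$ and $g=K-n+1$. Then $\sigma=1$, so the supremum is at least $2/\sqrt3$. Theorem~\ref{thm:norm}(a) gives equality.

\textbf{(ii)} Let $g\to\infty$ after $W\to\infty$, so that $d\to\nu$ and $\sigma\to1/\nu$. This gives the claim on (a). For (c) and (d), take instead an $H$ whose only non-zero entry is $H_{jj'}$.

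\textbf{(iii)} For equal weights and $K=2n$ we have $\pi_i=1/2$ and $R_{ij}=(2n-2)/(2n-1)$, which tends to $1$ as $n\to\infty$. For the threshold take $h=g=2$, $n=3$ and $W=4$. The inclusion probabilities are $9/10$ for heavy and $3/5$ for light indices, and
\[
R_{ii'}=\frac{80}{81},\qquad R_{ij'}=R_{ji'}=\frac{25}{27},\qquad R_{jj'}=\frac59.
\]
With $c=3/5$ and $s=4/5$ we find $\det(\Imat-Y)=-4/729<0$. Hence $Y$ has an eigenvalue larger than $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
Given $L\subseteq S$, the set $S\setminus L$ is a rejective sample of size $n-|L|$ from $L^c$. Write its inclusion probabilities as $\pi_j-\eta_j$ for $j\in L^c$. The negative correlation inequality
\[
\P_n(L\cup\{j\}\subseteq S)\le\P_n(L\subseteq S)\,\pi_j,
\]
see \cite{BBL} or \cite[Appendix~B]{RS}, gives $\eta_j\ge0$. Comparing sample sizes gives $\sum_j\eta_j=s$.

Let $x$ be supported on $L^c$. The upper bound in \eqref{known} for the conditional model, followed by the Cauchy--Schwarz inequality, yields
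\begin{align*}
\E_n\bigl[\langle\one_{S\setminus L},x\rangle^2\bigm|L\subseteq S\bigr]
&\le\Bigl(\langle\pi,x\rangle-\sum_j\eta_jx_j\Bigr)^2+\sum_j(\pi_j-\eta_j)x_j^2\\
&\le(1+s)\Bigl(\langle\pi,x\rangle^2+\sum_j\eta_jx_j^2\Bigr)+\sum_j(\pi_j-\eta_j)x_j^2\\
&\le(1+s)\,x^\top(\pi\pi^\top+D_\pi)x.
\end{align*}
This is the first claim.

For the second we use the decomposition from the proof of \cite[Corollary~3]{RS}. Let $H_k$ be the $k$-th column of $H$, whose $k$-th entry is zero. The first claim with $L=\{k\}$ and Schur's product theorem give
\begin{align*}
\E_n[D_SHD_SH^\top D_S]
&=\sum_k\pi_k\,(H_kH_k^\top)\odot\E_n\bigl[\one_{S\setminus\{k\}}\one_{S\setminus\{k\}}^\top\bigm|k\in S\bigr]\\
&\preceq2\,(HD_\pi H^\top)\odot(\pi\pi^\top+D_\pi).\qedhere
\end{align*}
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:det}}\label{app}
We combine Sylvester's determinant identity with the positivity of Schur polynomials. Cesari and Colomboni \cite{CC} use the same classical tools for their covariance bound.

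Write $N(x,y)=N_\ell(v,x,y)$ and $T=\det\bigl(e_{\ell-1-\alpha+\beta}(v)\bigr)_{\alpha,\beta=0}^2$. For $\ell=0$ we have $T=0$. For $\ell\ge1$, the dual Jacobi--Trudi identity \cite[I.(3.5)]{Mac} identifies $T$ as the Schur polynomial in $v$ of the partition with $\ell-1$ parts equal to $3$. Schur polynomials have non-negative coefficients \cite[I.(5.12)]{Mac}, so $T\ge0$. The lemma therefore follows from the identity
\begin{equation}\label{sylvester}
N(a,b')N(a',b)-N(a,b)N(a',b')=(a'-a)(b'-b)\,e_{\ell+1}(v,a,a',b,b')\,T.
\end{equation}

To prove it, put $\lambda_x(z)=1+xz$. For polynomials $f$ and $g$, let $B(f,g)$ be the coefficient of $z^{\ell+1}$ in $f(z)g(z)\prod_k(1+v_kz)$. The form $B$ is bilinear, and
\begin{equation}\label{minor}
\det\begin{pmatrix}B(\lambda_x,\lambda_y)&B(\lambda_x,z\lambda_y)\\B(z\lambda_x,\lambda_y)&B(z\lambda_x,z\lambda_y)\end{pmatrix}
=\det\begin{pmatrix}e_{\ell+1}(v,x,y)&e_\ell(v,x,y)\\e_\ell(v,x,y)&e_{\ell-1}(v,x,y)\end{pmatrix}=-N(x,y).
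\end{equation}
Consider the $3\times3$ matrix $C=(B(f_\alpha,g_\beta))_{\alpha,\beta=0}^2$, where
\[
(f_0,f_1,f_2)=(\lambda_a\lambda_{a'},\,z\lambda_a,\,z\lambda_{a'}),\qquad
(g_0,g_1,g_2)=(\lambda_b\lambda_{b'},\,z\lambda_b,\,z\lambda_{b'}).
\]
We have $f_0=\lambda_a+a'f_1=\lambda_{a'}+af_2$, and likewise for $g_0$. So one row operation and one column operation turn each $2\times2$ minor containing $C_{00}$ into \eqref{minor}, with $x\in\{a,a'\}$ and $y\in\{b,b'\}$. Sylvester's identity now gives
\[
C_{00}\det C=\det\bigl(C_{00}C_{\alpha\beta}-C_{\alpha0}C_{0\beta}\bigr)_{\alpha,\beta=1}^2=N(a,b)N(a',b')-N(a,b')N(a',b).
\]

On the other hand, $C_{00}=e_{\ell+1}(v,a,a',b,b')$. In the basis $1,z,z^2$, the coefficient matrices of $(f_\alpha)$ and $(g_\beta)$ have determinants $a'-a$ and $b'-b$. The matrix of $B$ in this basis is $(e_{\ell+1-\alpha-\beta}(v))_{\alpha,\beta=0}^2$, and reversing its columns shows that its determinant is $-T$. Hence $\det C=-(a'-a)(b'-b)T$, which proves \eqref{sylvester}.\qed

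\end{document}
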